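# HYPERGRADIENT NOISE AS A GLOBAL OPTIMIZER: DIMENSION-FREE BILEVEL OPTIMIZATION WITH A GIBBS FOLLOWER AND AN AFFINE LEADER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value-centric bilevel optimization averages the outer loss over a Gibbs distribution of lower-level solutions at temperature $\tau$. The resulting objective is nonconvex, and the existing guarantee for its hypergradient method, VCHD, concerns stationary points. We show that the sampling noise of the hypergradient estimator is enough to find *global* minimizers.

Suppose that the lower-level loss is affine in the outer variable, as in data reweighting, and that its outer gradients have root-mean-square spread at most $G$. Suppose also that the feasible set is compact and convex with diameter $R$, and that the outer loss is a $[0,1]$-valued function of the lower-level variable. No convexity or smoothness in that variable is needed. With two independent Gibbs samples per step and a suitable constant stepsize, VCHD visits an $\varepsilon$-global minimizer from any start within $\exp(O(\kappa^2/\varepsilon^2))$ expected steps, where $\kappa=RG/\tau\ge1$. The bound involves neither dimension.

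A shifted estimator improves this to $\exp(O(\kappa^2/\varepsilon))$, and this exponent is optimal up to a constant. Optimality is unconditional for algorithms that access the feasible set through projections. Under Gap-ETH it also holds for hyper-data cleaning with losses in $[0,1]$, where $\kappa=1/\tau$ for every model. For smooth non-affine dependence on the outer variable, we obtain the same rate up to an error floor of unavoidable order.

## 1 INTRODUCTION

In data reweighting, regularization tuning and incentive design, a leader chooses $v\in\mathcal V\subset\mathbb R^p$ and a follower responds by making a loss $\ell(v,\theta)$ small over $\theta\in\mathbb R^d$. Kim & Hospedales (2025) and Anonymous (2027) describe this response by a Gibbs distribution. The leader then solves

$$\min_{v\in\mathcal V}J_\tau(v):=\mathbb E_{\theta\sim\pi_v}[f(v,\theta)],\qquad \pi_v(\theta):=\frac{e^{-\ell(v,\theta)/\tau}}{Z(v)}.\tag{1}$$

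The second paper derives the identity

$$\nabla J_\tau(v)=\mathbb E_{\pi_v}[\nabla_vf]-\frac1\tau\operatorname{Cov}_{\pi_v}(f,\nabla_v\ell)\tag{2}$$

and estimates it from samples. Its algorithm, Value-Centric Hypergradient Descent (VCHD), provably reaches approximate stationary points. Two questions remain.

*(1) Does the leader find a good decision?* When the follower is multimodal, $J_\tau$ can have poor local minima. It also has plateaus on which the useful modes carry exponentially small mass. A small hypergradient therefore says little about the outer loss.

*(2) Must global optimization be exponential in the dimension?* Hyper-data cleaning has one outer variable per training example. Grid search and general guarantees for Langevin optimization cost $e^{\Omega(p)}$ in the worst case.

We answer both questions when $\ell$ is affine in $v$, with arbitrary dependence on $\theta$. We call this an **affine leader**. Example weights, mixture weights, penalty coefficients and linear tolls all enter the lower level in this way.

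The mechanism comes from the form of (2). If the leader is affine and $f$ does not depend on $v$, the sample covariance does not involve $v$ at all. **All nonconvexity of $J_\tau$ lies in the law of the samples.** We construct another law under which the same update moves toward a global minimizer, as in a convex problem. The relative entropy between the two laws is bounded by a multiple of the progress made. Total progress is limited by the diameter of $\mathcal V$, so the true algorithm succeeds with a probability that does not depend on the dimension.

Our contributions, for a bounded outer loss and under the moment condition of Assumption 4.1, are as follows.

1. For an affine leader and an outer loss independent of $v$, VCHD with $S\ge2$ independent samples per step reaches an $\varepsilon$-global minimizer in $\exp(O(S\kappa^2/\varepsilon^2))$ expected steps (Theorem 4.4).
2. A shifted unbiased estimator reduces the exponent to $O(\kappa^2/\varepsilon)$. It also handles outer losses that are convex and Lipschitz in $v$, and smooth non-affine leaders up to an explicit error floor (Theorem 4.5). A variant applies to a finite SGLD run that has not mixed (Proposition 4.8).
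3. Both the exponent and the floor are optimal up to constants in oracle models (Theorem 4.7). Under Gap-ETH, the cost of globally optimal hyper-data cleaning with bounded losses is $\exp(\Theta(\tau^{-2}\varepsilon^{-1}))$, up to polynomial factors (Theorem 5.1).

These bounds are exponential in $1/\tau$ and $1/\varepsilon$, so they are not practical running times at low temperature. They show that the temperature and the accuracy govern the cost of global optimization, whatever the size of the problem.

## 2 RELATED WORK

**Stationarity in bilevel optimization.** Complexity theory for hypergradient methods mostly concerns stationary points. This includes strongly convex followers (Ghadimi & Wang, 2018; Pan & Yang, 2026), manifolds of minimizers (Masiha et al., 2026), and second-order stationary followers (Zhang et al., 2026). Global optimization of the optimizer-centered problem is hard in general (Bolte et al., 2024).

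**Gibbs and logit followers.** Our starting point is Anonymous (2027), from which we take formulation (1), identity (2) and the covariance estimator. Milec et al. (2021) study the complexity of optimizing against a quantal follower. Problem (1) also contains log-linear policy optimization for bandits. There, Mei et al. (2023) and Lin et al. (2025) prove global convergence under ordering conditions that link features to rewards, and show that exact gradients can fail without them. We impose no such link and bound a hitting time instead.

**Global optimization by noise or sampling.** The Langevin guarantees of Raginsky et al. (2017) are exponential in the dimension in general. Muzellec et al. (2022) remove the dimension using a kernel regularizer with decaying spectrum. Azizian et al. (2025) describe the global hitting time of SGD for small stepsizes through large deviations.

The closest dimension-free result is that of Zhang et al. (2015). They minimize $L$-Lipschitz losses of linear predictors over norm balls, using designed random initializations, with an exponent polynomial in $L/\varepsilon$. Clearing the denominator in (1) gives a problem of similar form when the features are bounded. It must be solved to accuracy $\varepsilon e^{-\kappa}$, however, so that route is doubly exponential in $\kappa$. Daskalakis et al. (2023) obtain size-independent algorithms for smooth Nash equilibria, which are related to logit responses.

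**Origins of the ingredients.**

- (A) Comparing a random walk with a rare trajectory that heads toward a fixed solution is the idea behind the satisfiability algorithm of Schöning (1999).
- (B) Our distance recursion is the standard one for convex stochastic approximation (Nemirovski et al., 2009).
- (C) The shifted estimator is a score-function estimator (Williams, 1992). Lemma A.2 is a form of the positive-reward EM bound (Dayan & Hinton, 1997; Ghosh et al., 2020) that keeps the entropy remainder.
- (D) The logarithmic mean turns log-ratios into differences, as it does in Maas (2011).
- (E) Our oracle lower bounds use the hidden-direction argument known from norm maximization (Brieden et al., 2001).

To our knowledge, the entropy-versus-progress bounds for hypergradient estimators and the resulting global guarantees are new.

## 3 GLOBAL VALUE-CENTRIC BILEVEL OPTIMIZATION

This section defines the goal and the two estimators that we analyze.

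### 3.1 PROBLEM FORMULATION

Write $J_\tau^\star:=\min_{\mathcal V}J_\tau$. For outer iterates $v_0,v_1,\dots$, define

$$\mathcal T_\varepsilon:=\min\{k\ge0:\ J_\tau(v_k)\le J^\star_\tau+\varepsilon\}.$$

We bound this hitting time. The iterates need not stay near a minimizer, so the final output is selected by validation (Corollary 4.6).

The leader is *affine* if $\ell(v,\theta)=\ell_0(\theta)+\langle v,\phi(\theta)\rangle$ for measurable functions $\ell_0$ and $\phi$.

### 3.2 VCHD AND ITS SHIFTED VARIANT

When $f$ does not depend on $v$, the VCHD estimator on samples $\theta_1,\dots,\theta_S$ is

$$\widehat g^{\rm cov}=-\frac1{\tau S}\sum_{i=1}^S\big(f(\theta_i)-\bar f\big)\nabla_v\ell(v,\theta_i),\qquad \bar f:=\frac1S\sum_{i=1}^Sf(\theta_i).\tag{3}$$

For a general $f$ with values in $[0,1]$, the shifted estimator uses two samples:

$$\widehat g^{\rm sh}=\nabla_vf(v,\theta_1)+\frac{2-f(v,\theta_1)}{\tau}\big(\nabla_v\ell(v,\theta_1)-\nabla_v\ell(v,\theta_2)\big).\tag{4}$$

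For independent samples from $\pi_v$, the mean of (4) is the right-hand side of (2). The constant $2$ does not affect this mean. It keeps the noise from vanishing where $f$ is nearly constant.

> **Algorithm 1** VCHD with independent follower samples
>
> **Input:** $v_0\in\mathcal V$, stepsize $\beta$, sample size $S$ (with $S=2$ for (4))
>
> **for** $k=0,1,\dots$ **do**
> 1. Draw $\theta_1,\dots,\theta_S$ independently from $\pi_{v_k}$.
> 2. Form $\widehat g_k$ by (3) or (4).
> 3. Set $v_{k+1}\leftarrow\Pi_{\mathcal V}(v_k-\beta\widehat g_k)$.

The algorithm uses no restarts and injects no noise into the outer variable.

## 4 THEORETICAL ANALYSIS OF VCHD AS A GLOBAL METHOD

### 4.1 ASSUMPTIONS

The first assumption fixes the scales of the problem. It requires no regularity in $\theta$.

**Assumption 4.1.** The set $\mathcal V$ is compact and convex, with diameter at most $R>0$. The functions $\ell$ and $f$ are jointly measurable and differentiable in $v$. Moreover:

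1. $Z(v)<\infty$ for every $v\in\mathcal V$.
2. $0\le f\le1$ and $\|\nabla_vf\|\le G_f$.
3. There is $G>0$ such that, for all $u,v\in\mathcal V$ and independent $\theta\sim\pi_u$, $\theta'\sim\pi_v$,
$$\mathbb E\|\nabla_v\ell(v,\theta)-\nabla_v\ell(v,\theta')\|^2\le G^2.$$

The second assumption measures curvature in the outer variable with $\theta$ held fixed.

**Assumption 4.2.** There are $L_\ell,L_f\ge0$ such that, for every $\theta$, the map $\nabla_v\ell(\cdot,\theta)$ is $L_\ell$-Lipschitz and $f(\cdot,\theta)+\frac{L_f}2\|\cdot\|^2$ is convex on $\mathcal V$.

Define

$$\kappa:=\frac{RG}\tau,\qquad\Lambda:=3\kappa+RG_f,\qquad\Gamma:=\Big(L_f+\frac{4L_\ell}\tau\Big)R^2.$$

For an affine leader and an outer loss convex in $v$, we have $\Gamma=0$, although $J_\tau$ is generally nonconvex. By *dimension-free* we mean that $p$ and $d$ enter a bound only through these constants.

**Remark 4.3.** The assumptions give

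$$\mathrm{KL}(\pi_u\|\pi_v)+\mathrm{KL}(\pi_v\|\pi_u)=\frac{(\mathbb E_{\pi_u}-\mathbb E_{\pi_v})[\ell(v,\cdot)-\ell(u,\cdot)]}{\tau}\le\frac{G\|u-v\|+L_\ell\|u-v\|^2}\tau.$$

By Pinsker's inequality, $J_\tau$ is continuous. Hence a global minimizer $v^\star$ exists.

### 4.2 MAIN CONVERGENCE RESULTS

We begin with the covariance estimator.

**Theorem 4.4.** *Suppose Assumption 4.1 holds, the leader is affine, and $f$ does not depend on $v$. Let $S\ge2$ and $\varepsilon\in(0,1]$. Run Algorithm 1 with estimator (3) and $\beta=4\varepsilon\tau^2/G^2$, and set $K=\lceil\kappa^2/\varepsilon^2\rceil$. Then, for every $v_0\in\mathcal V$,*

$$\mathbb P(\mathcal T_\varepsilon<K)\ge\tfrac14e^{-2S\kappa^2/\varepsilon^2},\qquad\mathbb E\,\mathcal T_\varepsilon\le4Ke^{2S\kappa^2/\varepsilon^2}.$$

The bound is best for the smallest sample size. As $S\to\infty$, the update tends to exact hypergradient descent, which can be trapped forever (Section 5.1).

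The shifted estimator has a smaller exponent and applies more widely.

**Theorem 4.5.** *Suppose Assumptions 4.1 and 4.2 hold, and let $\varepsilon\in(0,1]$. Run Algorithm 1 with estimator (4) and $\beta=\varepsilon R^2/(2\Lambda^2)$, and set $K=\lceil8\Lambda^2/\varepsilon^2\rceil$. Then, for every $v_0\in\mathcal V$,*

$$\mathbb P(\mathcal T_{\Gamma+\varepsilon}<K)\ge\tfrac14e^{-4\Lambda^2/\varepsilon},\qquad\mathbb E\,\mathcal T_{\Gamma+\varepsilon}\le4Ke^{4\Lambda^2/\varepsilon}.$$

*In particular, if the leader is affine and $f$ is convex in $v$, these bounds hold for $\mathcal T_\varepsilon$.*

**Corollary 4.6.** *In the setting of Theorem 4.5, let $\delta\in(0,1)$ and compute the first $M=K\lceil4e^{4\Lambda^2/\varepsilon}\log(2/\delta)\rceil$ iterates. Estimate $J_\tau$ at each of them from $\lceil\log(4M/\delta)/(2\varepsilon^2)\rceil$ fresh samples, and return the iterate $\widehat v$ with the smallest estimate. With probability at least $1-\delta$,*

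$$J_\tau(\widehat v)\le J_\tau^\star+\Gamma+3\varepsilon.$$

*If each sample is only within total variation $\delta'$ of its target given the past, the failure probability grows by at most $\delta'$ times the number of samples.*

Thus, for $\Lambda\ge1$, an approximate sampler with cost polynomial in $1/\delta'$ preserves the order of the exponent.

### 4.3 MATCHING LOWER BOUNDS

Neither the exponent nor the floor $\Gamma$ can be improved by more than a constant factor.

**Theorem 4.7.** *There is a universal constant $c>0$ such that the following hold for every $\tau\in(0,1]$. In both parts, the instances satisfy Assumptions 4.1 and 4.2, and $f$ does not depend on $v$.*

*(i) Let $\varepsilon\in(0,c]$. There is a family of instances with an affine leader, common real-analytic $\ell$ and $f$, $R\le2$ and $G\le3$, with the following property. A randomized algorithm that knows $\ell$ and $f$, accesses $\mathcal V$ only through projections, and returns a feasible $\varepsilon$-global minimizer with probability at least $1/2$ on each instance needs at least*
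$$\tfrac12\exp\big(c\,\tau^{-2}\varepsilon^{-1}\big)-1$$
*projections in the worst case.*

*(ii) Let $\Gamma\in(0,1]$ and $p\ge1$. There is a family of instances on the unit ball of $\mathbb R^p$, with $d=1$, $\kappa\le1$ and this value of $\Gamma$, with the following property. If a query at $v\in\mathcal V$ reveals the functions $\ell(v,\cdot)$ and $\nabla_v\ell(v,\cdot)$, then reaching error $c\Gamma$ with probability at least $1/2$ on each instance needs at least $\frac12e^{p/8}-1$ queries in the worst case.*

Part (i) counts projections, and Algorithm 1 uses one per step. It does not bound the number of follower samples, which could be reused by importance weighting. Section 5.2 gives a running-time lower bound when $\mathcal V$ is an explicit box.

### 4.4 FINITE SGLD INNER LOOPS

The argument also applies without exact samples. Consider $T$ steps of mini-batch SGLD,

$$\theta_{t+1}=\theta_t-h\nabla_\theta l(v,\theta_t;\xi_t)+\sqrt{2\tau h}\,\zeta_t,\qquad\zeta_t\sim\mathcal N(0,I_d).\tag{5}$$

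The chain restarts from a fixed law $\mu_0$ at each outer iteration, and the mini-batches $\xi_t$ are i.i.d. with a fixed law. Write $B_t:=\nabla^2_{\theta v}l(v,\theta_t;\xi_t)\in\mathbb R^{d\times p}$.

**Proposition 4.8.** *Let $\mathcal V$ be compact and convex with diameter at most $R$. Suppose that $l$ is affine in $v$, that $\|\nabla^2_{\theta v}l\|_F\le L$, and that $f$ is a measurable $[0,1]$-valued function of $\theta$. Set $I:=ThL^2R^2/\tau$ and let $\varepsilon\in(0,1]$. The following hold from every start.*

*(i) (No mixing.) Let $J^T(v):=\mathbb Ef(\theta_T)$. Projected descent with*
$$\widehat g=(2-f(\theta_T))\sqrt{\frac h{2\tau}}\sum_{t<T}B_t^\top\zeta_t,\qquad\beta=\frac{\varepsilon R^2}{8I},$$
*visits an $\varepsilon$-global minimizer of $J^T$ within $\lceil32I/\varepsilon^2\rceil$ steps with probability at least $\frac14e^{-16I/\varepsilon}$.*

*(ii) (One correlated chain.) Suppose Assumption 4.1 also holds. Let $\widehat g$ be the estimator of Anonymous (2027), namely (3) computed from the last $S$ states of (5) with fresh mini-batches. Suppose that at every $v$ its bias relative to (2) has norm at most $\varepsilon/(2R)$ and $\mathbb E\|\widehat g\|^2\le\sigma^2$. Then VCHD with $\beta=\varepsilon/(2\sigma^2)$ satisfies*
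$$\mathbb P\big(\mathcal T_\varepsilon<\lceil8R^2\sigma^2/\varepsilon^2\rceil\big)\ge\tfrac14e^{-2IR^2\sigma^2/\varepsilon^2}.$$

Part (ii) covers the original algorithm exactly as stated. Its bias condition generally requires $Th$ to exceed the mixing time, so $I$ may then be large and may depend on $d$.

### 4.5 PROOF SKETCH

Write $\pi_\star:=\pi_{v^\star}$ and $\Delta(v):=J_\tau(v)-J^\star_\tau$. Full proofs are in Appendix A.

**Step 1: Change the Law of the Samples.** We keep the update rule and imagine drawing its samples from another law $Q_v$. This law may depend on $v^\star$, because it appears only in the analysis.

**Step 2: Obtain a Drift Toward the Optimum.** For (3), we sample from the logarithmic mean of $\pi_v$ and $\pi_\star$, divided by its mass $z\le1$. The mean of $\langle\widehat g,v-v^\star\rangle$ is then exactly $\frac{S-1}S\Delta(v)/z$. For (4), we draw the first sample from a bounded reweighting of $\pi_\star$.

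**Step 3: Bound the Entropy by the Drift.** For (3), the relative entropy per step is at most $2S/z$, so it is large only when the drift is large. For (4), the drift is at least the relative entropy plus $(\Delta(v)-\Gamma)/2$. This tighter relation saves a factor $1/\varepsilon$.

**Step 4: Return to the True Law.** The squared distance to $v^\star$ starts below $R^2$, which bounds the total drift and hence the total relative entropy. The modified process succeeds with probability at least $1/2$. The data-processing inequality transfers this to the true process.

## 5 EXAMPLES

The first example separates sampled hypergradients from exact ones. The second determines the complexity of hyper-data cleaning.

### 5.1 A THREE-STATE FOLLOWER THAT TRAPS EXACT HYPERGRADIENTS

Let $y:\mathbb R\to\{-1,0,1\}$ take each value with standard Gaussian probability $1/3$. Let $f$ equal $\frac12$, $1$ and $0$ on these three sets, respectively. Take

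$$\mathcal V=[-1,3]^p,\qquad\tau=\tfrac14,\qquad\ell(v,\theta)=\tfrac\tau2\theta^2+\bar v\,y(\theta),$$

where $\bar v$ is the mean coordinate of $v$. With $x=e^{4\bar v}$,

$$J_\tau(v)=\frac12+\frac{x-1}{2(x^2+x+1)}.$$

At $\bar v=-1$ this is below $0.02$. For $x>1+\sqrt3$ it is decreasing and above $1/2$.

Exact projected hypergradient descent started at $\bar v\ge1/2$ therefore never decreases $\bar v$, for any stepsize, and its loss stays above $1/2$. By Hoeffding's inequality, a uniform random start has $\bar v<1/2$ with probability at most $e^{-p/32}$. So exact descent needs exponentially many uniform restarts.

Here $R=4\sqrt p$ and $G=2/\sqrt p$, so $\kappa=32$. Theorem 4.4 bounds the hitting time of two-sample VCHD independently of $p$.

### 5.2 HYPER-DATA CLEANING WITH AN ARBITRARY MODEL

In hyper-data cleaning (Franceschi et al., 2017), the leader chooses $w\in[0,1]^n$ and

$$\ell(w,\theta)=\frac1n\sum_{i=1}^nw_i\,l_i(\theta)+\frac\lambda2\|\theta\|^2,\qquad\lambda>0.\tag{6}$$

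We allow any measurable training losses $l_i$ and validation loss $f$ with values in $[0,1]$. This includes classification error and clipped cross-entropy, rescaled to $[0,1]$, for any architecture. A *pass* evaluates these losses at one $\theta$ and uses $O(n+d)$ further operations.

The lower bound uses the following hypothesis. It follows from the randomized Gap Exponential Time Hypothesis, or Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017), through the linear-size reductions of Papadimitriou & Yannakakis (1991).

**(H)** There are constants $D$, $\eta\in(0,1)$ and $c_1>0$ for which no randomized $O(2^{c_1N})$-time algorithm does the following: given an $N$-vertex graph of maximum degree at most $D$, it finds with probability $2/3$ a cut within $2\eta N$ edges of the maximum.

**Theorem 5.1.** *Consider (6) with losses in $[0,1]$, and let $\tau,\varepsilon\in(0,1]$.*

*(i) Shifted VCHD with validation returns an $\varepsilon$-global minimizer with probability at least $2/3$ after an expected $\exp(O(\tau^{-2}\varepsilon^{-1}))$ passes. The implied constant is universal.*

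*(ii) Under (H), there is $c>0$ such that no randomized algorithm does so in time $2^{c\tau^{-2}\varepsilon^{-1}}\mathrm{poly}(n,d)$. This holds for losses given by polynomial-size circuits on the signs of $\theta$. It remains true if either $\tau$ is fixed or $\varepsilon$ is a sufficiently small constant.*

Positive temperature is essential in part (i). Take $\lambda=1$ and the $2d$ losses $(1\pm\sin\theta_i)/2$. The lower-level minimizer is unique, and the leader can place it in any open orthant. If $f$ is zero on one hidden orthant and one elsewhere, the optimizer-centered problem needs $2^{\Omega(d)}$ evaluations of $f$ to achieve any error below one.

## 6 CONCLUSION

For an affine leader and a bounded outer loss independent of $v$, the sampling noise of the value-centric hypergradient makes VCHD a global method with a dimension-free hitting time. A constant shift in the estimator gives the exponent $\kappa^2/\varepsilon$, which our lower bounds match. We do not know whether the covariance estimator can attain this exponent under another stepsize rule. It also remains open which statistical assumptions on the data make the dependence on $1/\tau$ polynomial.

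## A APPENDIX: PROOFS

### A.1 Statement and Proof of Lemma A.1

**Lemma A.1.** *Let $\mathcal V$ be compact and convex with diameter at most $R$. Fix $v^\star\in\mathcal V$ and a Borel set $\mathcal A\subset\mathcal V$. Consider*

$$v_{k+1}=\Pi_{\mathcal V}\big(v_k-\beta g(v_k,\omega_k)\big),$$

*where $\omega_k$ has law $P_{v_k}$ given the past. Let $\mathcal T$ be the first $k$ with $v_k\in\mathcal A$.*

*Let $\alpha,\sigma,\gamma>0$. Suppose that for each $v\notin\mathcal A$ there are a probability law $Q_v$ and a number $m(v)\in[1,\infty)$, both measurable in $v$, such that*

$$\mathbb E_{Q_v}\langle g,v-v^\star\rangle\ge\alpha\,m(v),\qquad\mathbb E_{Q_v}\|g\|^2\le\sigma^2m(v),\qquad\mathrm{KL}(Q_v\|P_v)\le\gamma\,m(v).\tag{7}$$

*Set $\beta=\alpha/\sigma^2$, $N=R^2\sigma^2/\alpha^2$ and $K=\lceil2N\rceil$. Then, from every start,*

$$\mathbb P(\mathcal T<K)\ge q:=\tfrac14e^{-2\gamma N}.$$

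*Consequently, $\mathbb P(\mathcal T\ge jK)\le(1-q)^j$ for all integers $j\ge0$, and $\mathbb E\mathcal T\le K/q$.*

*Proof.* Let $\mathbb P$ be the law of $(\omega_0,\dots,\omega_{K-1})$. Define $\mathbb Q$ by the same recursion, drawing $\omega_k$ from $Q_{v_k}$ when $k<\mathcal T$ and from $P_{v_k}$ otherwise.

On $\{k<\mathcal T\}$, nonexpansiveness of the projection and (7) give

$$\begin{aligned}\mathbb E_{\mathbb Q}\big[\|v_{k+1}-v^\star\|^2\mid\omega_0,\dots,\omega_{k-1}\big]&\le\|v_k-v^\star\|^2-(2\beta\alpha-\beta^2\sigma^2)m(v_k)\\&=\|v_k-v^\star\|^2-\frac{\alpha^2}{\sigma^2}m(v_k).\end{aligned}$$

Multiply by $\mathbf 1\{k<\mathcal T\}$, take expectations and sum over $k<K$. The distances telescope, so

$$\mathbb E_{\mathbb Q}\sum_{k<\mathcal T\wedge K}m(v_k)\le N.\tag{8}$$

Let $E=\{\mathcal T<K\}$. Since $m\ge1$, (8) gives $K\,\mathbb Q(E^c)\le N$, and hence $\mathbb Q(E)\ge1/2$. The chain rule for relative entropy and (8) give

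$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\sum_{k<\mathcal T\wedge K}\mathrm{KL}(Q_{v_k}\|P_{v_k})\le\gamma N.$$

Apply the data-processing inequality to the indicator of $E$. Binary entropy is at most $\log2$, so

$$\gamma N\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2\ge\frac12\log\frac1{\mathbb P(E)}-\log2.$$

Thus $\mathbb P(E)\ge q$. This holds from every start, so the Markov property at times $K,2K,\dots$ gives the tail bound. Summing the tail bound gives the bound on $\mathbb E\mathcal T$. □

### A.2 Proof of Theorem 4.4

*Proof.* Fix $v$ with $\Delta(v)>\varepsilon$. Since the leader is affine,

$$r:=\log\frac{\pi_\star}{\pi_v}=\frac1\tau\langle v-v^\star,\phi\rangle+\text{const}.\tag{9}$$

Define the logarithmic mean, its mass and its normalization by

$$M:=\int_0^1\pi_v^{1-s}\pi_\star^s\,ds=\pi_v\int_0^1e^{sr}ds,\qquad z:=\int M\,d\theta,\qquad\mu:=M/z.$$

Direct integration and the weighted AM–GM inequality give

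$$Mr=\pi_\star-\pi_v,\qquad0<M\le\bar\pi:=\tfrac12(\pi_v+\pi_\star).\tag{10}$$

In particular, $0<z\le1$. We verify (7) with $P_v=\pi_v^{\otimes S}$, $Q_v=\mu^{\otimes S}$ and $m(v)=1/z$.

*Drift.* By (10), $\mathbb E_\mu r=0$, and therefore

$$\operatorname{Cov}_\mu(f,r)=\frac1z\int f\,(\pi_\star-\pi_v)\,d\theta=-\frac{\Delta(v)}z.$$

By (3) and (9), $\langle\widehat g^{\rm cov},v-v^\star\rangle$ is minus the empirical covariance of $f$ and $r$. Hence

$$\mathbb E_{Q_v}\langle\widehat g^{\rm cov},v-v^\star\rangle=\frac{S-1}S\cdot\frac{\Delta(v)}z\ge\frac\varepsilon2m(v).$$

*Second moment.* Let $\bar\phi=\mathbb E_{\bar\pi}\phi$. Subtracting $\bar\phi$ from $\phi$ leaves (3) unchanged. The empirical variance of $f$ is at most $1/4$, so Cauchy–Schwarz gives

$$\|\widehat g^{\rm cov}\|^2\le\frac1{4\tau^2S}\sum_{i=1}^S\|\phi(\theta_i)-\bar\phi\|^2.$$

By (10) and Assumption 4.1,

$$\mathbb E_\mu\|\phi-\bar\phi\|^2\le\frac1z\mathbb E_{\bar\pi}\|\phi-\bar\phi\|^2=\frac1{2z}\mathbb E_{\bar\pi\otimes\bar\pi}\|\phi(\theta)-\phi(\theta')\|^2\le\frac{G^2}{2z}.$$

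Thus $\mathbb E_{Q_v}\|\widehat g^{\rm cov}\|^2\le\frac{G^2}{8\tau^2}m(v)$.

*Relative entropy.* We have $M/\pi_v\le e^{r_+}$, where $r_+=\max\{r,0\}$. Using (10) again,

$$\mathrm{KL}(\mu\|\pi_v)\le\mathbb E_\mu r_++\log\frac1z=\frac1z\int(\pi_\star-\pi_v)_+\,d\theta+\log\frac1z\le\frac2z.$$

Thus $\mathrm{KL}(Q_v\|P_v)\le2S\,m(v)$.

Apply Lemma A.1 with $\mathcal A=\{\Delta\le\varepsilon\}$, $\alpha=\varepsilon/2$, $\sigma^2=G^2/(8\tau^2)$ and $\gamma=2S$. Then $\beta=4\varepsilon\tau^2/G^2$ and $N=\kappa^2/(2\varepsilon^2)$, which proves the theorem. □

### A.3 Statement and Proof of Lemma A.2

**Lemma A.2.** *Let $\pi$ and $\pi_\star$ be mutually absolutely continuous probability measures. Let $a$ and $a_\star$ be measurable functions with values in $[1,2]$, and suppose $\Delta:=\mathbb E_{\pi_\star}a_\star-\mathbb E_\pi a\ge0$. Define*

$$\rho:=\frac{a_\star}a\frac{d\pi_\star}{d\pi},\qquad z:=\mathbb E_\pi\rho,\qquad d\nu:=\frac\rho z\,d\pi.$$

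*Then $z\in[\frac12,2]$ and*

$$\mathbb E_\nu[a\log\rho]\ge\mathrm{KL}(\nu\|\pi)+\Delta/2.$$

*Proof.* The identity $z=\mathbb E_{\pi_\star}[a_\star/a]$ gives the range of $z$. Put $\psi(x)=x\log x-x+1\ge0$. Since $\mathbb E_\pi[a(\rho-1)]=\Delta$ and $a\ge1$,

$$z\,\mathbb E_\nu[a\log\rho]=\mathbb E_\pi[a\,\psi(\rho)]+\Delta\ge\mathbb E_\pi[\psi(\rho)]+\Delta=z\,\mathrm{KL}(\nu\|\pi)+\psi(z)+\Delta.$$

Divide by $z$, and use $\psi(z)\ge0$ and $z\le2$. □

### A.4 Proofs of Theorem 4.5 and Corollary 4.6

*Proof of Theorem 4.5.* Fix $v$ with $\Delta(v)>\Gamma+\varepsilon$. Use Lemma A.2 with $\pi=\pi_v$, $a=2-f(v,\cdot)$ and $a_\star=2-f(v^\star,\cdot)$, so that $\Delta=\Delta(v)$. Take $P_v=\pi_v\otimes\pi_v$ and $Q_v=\nu\otimes\pi_v$.

*Second moment.* We have $a^2\,d\nu=(aa_\star/z)\,d\pi_\star\le8\,d\pi_\star$. Minkowski's inequality and Assumption 4.1 give

$$\big(\mathbb E_{Q_v}\|\widehat g^{\rm sh}\|^2\big)^{1/2}\le G_f+\sqrt8\,G/\tau\le\Lambda/R.\tag{11}$$

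*Drift.* Let $U=(\ell(v,\cdot)-\ell(v^\star,\cdot))/\tau$. Then $\pi_\star/\pi_v=e^U/\mathbb E_{\pi_v}e^U$, and Jensen's inequality gives

$$\log(\pi_\star/\pi_v)\le U-\mathbb E_{\pi_v}U.$$

By Assumption 4.2, $\tau U(\theta)$ differs from $\langle\nabla_v\ell(v,\theta),v-v^\star\rangle$ by at most $L_\ell R^2/2$. Consequently,

$$\frac1\tau\big\langle\nabla_v\ell(v,\theta)-\mathbb E_{\pi_v}\nabla_v\ell(v,\cdot),\,v-v^\star\big\rangle\ge\log\frac{\pi_\star(\theta)}{\pi_v(\theta)}-\frac{L_\ell R^2}\tau.\tag{12}$$

Weak convexity of $f$ and the inequality $x-1\ge\log x$ give

$$\langle\nabla_vf(v,\theta),v-v^\star\rangle\ge a_\star-a-\frac{L_fR^2}2\ge a\log\frac{a_\star}a-\frac{L_fR^2}2.\tag{13}$$

Multiply (12) by $a\in[1,2]$ and add (13). Since $\theta_2\sim\pi_v$ under $Q_v$, we obtain

$$\mathbb E_{Q_v}\big[\langle\widehat g^{\rm sh},v-v^\star\rangle\mid\theta_1\big]\ge a(\theta_1)\log\rho(\theta_1)-\Gamma/2.$$

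Lemma A.2 now yields

$$\mathbb E_{Q_v}\langle\widehat g^{\rm sh},v-v^\star\rangle\ge\mathrm{KL}(Q_v\|P_v)+\varepsilon/2.\tag{14}$$

The left side is finite by (11), so the relative entropy is finite.

Set $m(v)=1+2\,\mathrm{KL}(Q_v\|P_v)/\varepsilon$. By (11) and (14), condition (7) holds with $\alpha=\gamma=\varepsilon/2$ and $\sigma=\Lambda/R$. Apply Lemma A.1 with $\mathcal A=\{\Delta\le\Gamma+\varepsilon\}$. Then $N=4\Lambda^2/\varepsilon^2$ and $2\gamma N=4\Lambda^2/\varepsilon$, as claimed. □

*Proof of Corollary 4.6.* The tail bound in Lemma A.1 gives $\mathbb P(\mathcal T_{\Gamma+\varepsilon}\ge M)\le\delta/2$. By Hoeffding's inequality and a union bound, all $M$ estimates are accurate to within $\varepsilon$, except with probability $\delta/2$. Outside these two events, the selected iterate has error at most $\Gamma+3\varepsilon$.

For approximate sampling, couple each draw maximally with an exact draw until the two runs first disagree. A union bound over the draws proves the last statement. □

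### A.5 Proof of Theorem 4.7

*Proof.* We use two facts. First, for $s\sim\mathcal N(0,1)$ define

$$\Psi(x):=\frac{\mathbb E[\cos^2(s)\,e^{x\sin^2s}]}{\mathbb E[e^{x\sin^2s}]}.$$

Then $-\Psi'(x)$ is the variance of $\sin^2s$ under the tilted law. This variance is positive and continuous in $x$, so $\Psi'\le-c_0$ on $[0,1]$ for a universal $c_0>0$.

Second, let $u$ be uniform on $\{\pm p^{-1/2}\}^p$. For every fixed $y$, Hoeffding's inequality gives

$$\mathbb P\big(\langle u,y\rangle>\|y\|/2\big)\le e^{-p/8}.\tag{15}$$

*(i)* Let $\varepsilon\le c_0/8$ and $p=\lfloor c_0/(4\tau^2\varepsilon)\rfloor$. Then $p\ge c_0/(8\tau^2\varepsilon)\ge\tau^{-2}$. For $\theta=(s,z)\in\mathbb R\times\mathbb R^p$, set

$$\ell(v,\theta)=\frac\tau2\|\theta\|^2+\frac{\sin s}{\sqrt p}\langle v,z\rangle,\qquad f(\theta)=\cos^2s,\qquad\mathcal V_u=\operatorname{conv}(\mathcal B\cup\{u\}),$$

where $\mathcal B$ is the centered ball of radius $1/2$. The diameter of $\mathcal V_u$ is $3/2$.

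Under $\pi_v$, the conditional law of $z$ given $s$ is $\mathcal N(-v\sin s/(\tau\sqrt p),I_p)$. Hence $\mathbb E_{\pi_v}\|\nabla_v\ell\|^2\le2$ for $\|v\|\le1$, and $G=3$ is admissible. Integrating out $z$ gives

$$J_\tau(v)=\Psi\Big(\frac{\|v\|^2}{2p\tau^2}\Big).$$

Therefore every $v\in\mathcal B$ satisfies

$$J_\tau(v)-J_\tau(u)\ge\frac{3c_0}{8p\tau^2}>\varepsilon.$$

Suppose $\langle u,y\rangle\le\|y\|/2$. Then $\Pi_{\mathcal V_u}(y)=\Pi_{\mathcal B}(y)$. This is clear for $y\in\mathcal B$. Otherwise $\mathcal V_u$ lies in the halfspace $\{x:\langle x,y\rangle\le\|y\|/2\}$, whose closest point to $y$ is $\Pi_{\mathcal B}(y)$.

Fix the random seed of an algorithm that makes at most $M$ queries, and answer all of them with $\Pi_{\mathcal B}$. Its queries and output form at most $M+1$ vectors that do not depend on $u$. By (15), except with probability $(M+1)e^{-p/8}$, each of them satisfies $\langle u,y\rangle\le\|y\|/2$.

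In that case the run on $\mathcal V_u$ is identical, and its output is either infeasible or in $\mathcal B$. Averaging over the seed, success probability $1/2$ forces $M+1\ge\frac12e^{p/8}$. Finally, $p/8\ge c_0/(64\tau^2\varepsilon)$.

*(ii)* Let $L_\ell=\Gamma\tau/16$. On the unit ball, set

$$\ell_u(v,s)=\frac\tau2s^2-\frac{L_\ell}2\Big(\langle u,v\rangle-\frac12\Big)_+^2\sin^2s,\qquad f(s)=\cos^2s.$$

The assumptions hold with $R=2$, $G=L_\ell/2$ and $L_f=0$. Thus $\kappa\le1$, and the floor equals $\Gamma$.

If $\langle u,v\rangle\le1/2$, the answer to a query at $v$ does not depend on $u$. Moreover,

$$J_\tau(v)-J_\tau(u)=\Psi(0)-\Psi\Big(\frac{L_\ell}{8\tau}\Big)\ge\frac{c_0\Gamma}{128}.$$

The same union bound shows that any error below $c_0\Gamma/128$ requires $M+1\ge\frac12e^{p/8}$. Both parts follow with $c=c_0/256$. □

### A.6 Proof of Proposition 4.8

*Proof.* Let $\omega$ record the states $\theta_0,\dots,\theta_T$ and all mini-batches, and let $P_v$ be its law. Since $l$ is affine in $v$, the matrix $B_t$ is a function of $\omega$ alone. The Gaussian transition densities give

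$$\mathrm{KL}(P_u\|P_v)=\frac h{4\tau}\mathbb E_{P_u}\sum_{t<T}\|B_t(v-u)\|^2\le\frac{I\|u-v\|^2}{4R^2}.\tag{16}$$

*(i)* By (16), $J^T$ is continuous. Let $v^\star$ minimize it, and fix $v$ with $J^T(v)>J^T(v^\star)+\varepsilon$.

Solving (5) for the noise expresses it as a function $\zeta_t(v)$ of $v$ and $\omega$. This makes $\widehat g$ a function of $(v,\omega)$, and

$$\zeta_t(v)=\zeta_t(v^\star)+e_t,\qquad e_t:=\sqrt{\frac h{2\tau}}B_t(v-v^\star).$$

Take $Q_v=P_{v^\star}$, and write $\mathsf K=\mathrm{KL}(Q_v\|P_v)=\frac12\mathbb E_{Q_v}\sum_t\|e_t\|^2$. We have

$$\log\frac{dQ_v}{dP_v}=\frac12\sum_t\big(\|\zeta_t(v)\|^2-\|\zeta_t(v)-e_t\|^2\big)\le\sum_t\langle\zeta_t(v),e_t\rangle.$$

With $a=2-f(\theta_T)$, it follows that

$$\langle\widehat g,v-v^\star\rangle=a\sum_t\langle\zeta_t(v),e_t\rangle\ge a\log\frac{dQ_v}{dP_v}.$$

Lemma A.2 with $a_\star=a$ then gives $\mathbb E_{Q_v}\langle\widehat g,v-v^\star\rangle\ge\mathsf K+\varepsilon/2$.

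Under $Q_v$, the vectors $B_t^\top\zeta_t(v^\star)$ are martingale differences with second moments at most $L^2$. Also, $\|\sum_tB_t^\top e_t\|^2\le TL^2\sum_t\|e_t\|^2$. Hence

$$\mathbb E_{Q_v}\|\widehat g\|^2\le4\cdot\frac h{2\tau}\cdot2TL^2(1+2\mathsf K)=\frac{4I}{R^2}(1+2\mathsf K).$$

Since $\varepsilon\le1$, Lemma A.1 applies with $m(v)=1+2\mathsf K/\varepsilon$, $\alpha=\gamma=\varepsilon/2$ and $\sigma^2=4I/R^2$. It gives $N=16I/\varepsilon^2$, which proves (i).

*(ii)* Now let $v^\star$ minimize $J_\tau$, and fix $v$ with $\Delta(v)>\varepsilon$. Put $v_s=v^\star+s(v-v^\star)$ and $Q_v=\int_0^1P_{v_s}\,ds$.

The laws $\pi_{v_s}$ form a one-parameter exponential family. The function $s\mapsto J_\tau(v_s)$ is continuous on $[0,1]$. On $(0,1)$ it has the bounded derivative $\langle\nabla J_\tau(v_s),v-v^\star\rangle$, with $\nabla J_\tau$ given by (2).

The estimator depends on $\omega$ only, because $f$ and $\nabla_vl$ do not depend on $v$. The bias condition therefore gives

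$$\mathbb E_{Q_v}\langle\widehat g,v-v^\star\rangle\ge\int_0^1\langle\nabla J_\tau(v_s),v-v^\star\rangle\,ds-\frac\varepsilon2=\Delta(v)-\frac\varepsilon2\ge\frac\varepsilon2.$$

Moreover, $\mathbb E_{Q_v}\|\widehat g\|^2\le\sigma^2$. Convexity of relative entropy and (16) give $\mathrm{KL}(Q_v\|P_v)\le I/4$. Apply Lemma A.1 with $m=1$, $\alpha=\varepsilon/2$ and $\gamma=I/4$. □

### A.7 Proof of Theorem 5.1

*Proof. (i)* In (6), $\phi=(l_1,\dots,l_n)/n$. We may take $R=\sqrt n$ and $G=1/\sqrt n$, so $\kappa=1/\tau$, $\Lambda=3/\tau$ and $\Gamma=0$.

To sample from $\pi_w$, propose $\theta\sim\mathcal N(0,(\tau/\lambda)I_d)$ and accept it with probability $e^{-\langle w,\phi(\theta)\rangle/\tau}\ge e^{-1/\tau}$. This sampler is exact and needs at most $e^{1/\tau}$ passes in expectation. Projection onto the box takes $O(n)$ operations. Corollary 4.6, with accuracy $\varepsilon/3$ and $\delta=1/3$, proves the claim.

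*(ii) Construction.* Take a graph with vertices $1,\dots,N$, edge set $E$ and maximum degree at most $D$. Let $C$ be the least power of two with $C\ge2D$. Greedy edge coloring splits $E$ into matchings $E_1,\dots,E_C$, some possibly empty.

Let $d=N+1+\log_2C$ and $\lambda=1$. The signs of the coordinates of $\theta$ encode a triple

$$(s,j,z)\in\{\pm1\}\times\{1,\dots,C\}\times\{\pm1\}^N.$$

This triple is uniform under the Gaussian factor in $\pi_w$. Define $y_i=sz_{i'}$ if $\{i',i\}\in E_j$ for some $i'<i$, and $y_i=z_i$ otherwise.

Use $n=2N$ training losses $(1\pm y_i)/2$, with weights $w_i^\pm$, and the validation loss $f=\mathbf 1\{s=1\}$. Put $x_i=w_i^+-w_i^-$ and $t=1/(4N\tau)$. Under $\pi_w$, the law of the triple is proportional to $e^{-t\langle x,y\rangle}$.

*The objective.* Define

$$b=\tanh^2t,\qquad\chi_i=\frac{\tanh(tx_i)}{\tanh t},\qquad q(\chi)=\sum_{\{i,i'\}\in E}\chi_i\chi_{i'}.$$

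As $w$ ranges over the box, $\chi$ ranges over $[-1,1]^N$. Average over $z$ and $j$, using

$$\cosh(X+sY)=\cosh X\cosh Y\,(1+s\tanh X\tanh Y).$$

After cancelling the common factor $\prod_i\cosh(tx_i)$, we obtain

$$J_\tau(w)=\frac{W_+}{W_++W_-},\qquad W_s=\frac1C\sum_{j=1}^C\prod_{\{i,i'\}\in E_j}(1+sb\chi_i\chi_{i'}).$$

Let $\varrho=bN$, and suppose $\varrho\le1/2$. Expanding the products gives $W_s=1+sbq/C+e_s$, where $|bq/C|\le\varrho/2$ and $|e_s|\le e^\varrho-1-\varrho\le\varrho^2$. Hence

$$\Big|J_\tau(w)-\frac12-\frac{b\,q(\chi)}{2C}\Big|=\frac{|e_+-e_--(bq/C)(e_++e_-)|}{2(2+e_++e_-)}\le\varrho^2.\tag{17}$$

*Recovering a cut.* If $w$ is $\varepsilon$-optimal, (17) gives

$$q(\chi)-\min_{[-1,1]^N}q\le2CN(\varepsilon/\varrho+2\varrho).$$

The polynomial $q$ is affine in each coordinate. We can therefore round the coordinates to $\pm1$, one at a time, without increasing it. A sign vector cuts $(|E|-q)/2$ edges. The resulting cut is thus within $CN(\varepsilon/\varrho+2\varrho)$ edges of the maximum.

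*Choice of parameters.* Let $c_2=\eta/(64C)$. Choose any $\tau\le1$ and $\varepsilon\le\eta^2/(32C^2)$ such that

$$\frac{c_2}{2N}\le\tau^2\varepsilon\le\frac{c_2}N.$$

For large $N$, this is possible with either parameter held fixed. Then

$$Nt^2=\frac1{16N\tau^2}\in\Big[\frac{4C\varepsilon}\eta,\frac{8C\varepsilon}\eta\Big].$$

In particular $t\le1$, so $t^2/2\le b\le t^2$. It follows that

$$\frac{2C\varepsilon}\eta\le\varrho\le\frac\eta{4C}.$$

The recovered cut is therefore within $\eta N$ edges of the maximum. Computing $\chi$ to inverse-polynomial precision keeps the loss below $2\eta N$.

Finally, $\tau^{-2}\varepsilon^{-1}\le2N/c_2$. An algorithm with the stated running time and $c<c_1c_2/2$ would contradict (H). □
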